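\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{hypo}[theorem]{Hypothesis}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Undecidability of stationarity for non-homogeneous Markov-switching models with arbitrarily weak feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood theory of autoregressions with observation-dependent Markov switching usually assumes that the transition probabilities are bounded below and that a stationary law exists. We ask whether the second assumption can be checked when the first one holds. We prove that no algorithm can do so, even for a scalar Gaussian model with two regimes whose switching probability is a fixed logistic function of the last observation. The range of this function may be confined to any prescribed neighbourhood of $1/2$, so that the regimes are almost fair coin tosses. The models that we construct are either positive Harris recurrent or transient, and all of them become stationary when the feedback is removed.
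\end{abstract}

\section*{Introduction}

A Markov-switching autoregression \cite{Ham} takes its coefficients from a hidden Markov chain. When this chain is homogeneous, stationarity is governed by the sign of a Lyapunov exponent \cite{Brandt,BP}. Applications often let the transition probabilities depend on past observations \cite{DLW}. For these Non-Homogeneous Markov-Switching AutoRegressive (NHMS-AR) models, Ailliot and P\`ene \cite{AP} proved the consistency of the maximum likelihood estimator by extending \cite{DMR}. Later results include \cite{LL,PPS}.

The theorem of \cite{AP} requires a lower bound on the transition probabilities and a stationary law. In their Gaussian model, the lower bound comes from floors $\pi_\pm$ added to a logistic function. Stationarity comes from a drift condition, which is only sufficient. The floors give some hope for an exact criterion, because they prevent the observations from ever dictating the regime. With floors close to $1/2$, the model is a small perturbation of a homogeneous one. Can stationarity be decided at least in that case? We study the following simple instance.

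\begin{hypo}\label{hyp}
A rational $\delta\in(0,1)$ is fixed and $\pi_0=(1-\delta)/2$. The regime $X_k\in\{1,2\}$ and the observation $Y_k\in\mathbb R$ satisfy
\[
\mathbb P(X_k=1\mid \text{past})=\pi_0+\frac{1-2\pi_0}{1+\exp(Y_{k-1})},\qquad
Y_k=\sum_{\ell=1}^p\beta_\ell^{(X_k)}Y_{k-\ell}+\epsilon_k ,
\]
where the $\beta^{(x)}_\ell$ are rational and $\epsilon_k$ is standard Gaussian, independent of $X_k$ and of the past.
\end{hypo}

This is the model of \cite[Section 2]{AP} with $r=1$, $\pi_\pm^{(x)}=\pi_0$, $\lambda_0^{(x)}=0$, $\lambda_1^{(1)}=-\lambda_1^{(2)}=1$, zero intercepts and unit variances. Whatever the past, each regime has probability within $\delta/2$ of $1/2$. We show that stationarity is undecidable for every $\delta$.

For threshold and smooth transition autoregressions, sufficient conditions based on joint spectral radii are given in \cite{KS,DMW}. Lyapunov exponent criteria, under additional assumptions on the model, are given in \cite{CP}. In control theory, stability is NP-hard for two linear maps separated by a hyperplane \cite{BT} and undecidable for general piecewise affine maps \cite{BBKPT}. Undecidability is also known for the stability of constrained random walks \cite{Gam}, for the Skorokhod problem with a given initial state \cite{GK} and, recently, for the stationarity of signed ReLU Hawkes processes \cite{BK}. In the other direction, noise is known to destroy computation on compact state spaces \cite{MS,BGR}. We know of no earlier result of this kind for switching autoregressions with uniformly positive transition probabilities.

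Section \ref{sec:main} states the result. Section \ref{sec:det} encodes a machine in a deterministic competition between finitely many sites. Section \ref{sec:ar} realizes this competition as an NHMS-AR model and proves the theorem. The longer auxiliary proofs are in the appendices.

\section{A general undecidability result for NHMS-AR models}\label{sec:main}

Under Hypothesis \ref{hyp}, $Z_k=(Y_{k-p+1},\dots,Y_k)$ is a Markov chain. Its $p$-step density is continuous and positive. Hence it is irreducible and aperiodic, and compact sets are small. Recall that it is undecidable whether a two-counter machine, started with empty counters, halts \cite{Minsky}.

\begin{theorem}\label{main}
Given $\delta$ and a two-counter machine $\mathcal M$, one can compute an integer $s$, rationals $a_1>0>a_2$ with $|a_1a_2|<1$, and a rational polynomial $b$ with $b(0)=1$ and no zero in the closed unit disc, such that the model of Hypothesis \ref{hyp} with
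\[
1-\sum_{\ell=1}^p\beta^{(x)}_\ell z^\ell=(1-a_xz^s)\,b(z),\qquad x\in\{1,2\},
\]
has the following properties.
\begin{itemize}
\item[(i)] If $\mathcal M$ halts, $(Z_k)$ is positive Harris recurrent.
\item[(ii)] If $\mathcal M$ does not halt, $\|Z_k\|\to\infty$ almost surely from every initial state.
\end{itemize}
\end{theorem}

Three features separate this statement from the results quoted above. First, the choice of the regime is the only nonlinear operation, and it goes wrong with probability at least $\pi_0$ at every step. The simulations in \cite{BBKPT,Gam,GK} use deterministic transitions. Second, we must control a random trajectory for an infinite time and also handle initial states that encode no computation. Both obstacles are pointed out in \cite{GK}. Third, the feedback alone is responsible. With fair coin tosses as regimes, all our models are stationary by \cite{Brandt}, since $|a_1a_2|<1$. This contrasts with \cite{TB}, where Lyapunov exponents of general pairs of matrices are shown to be uncomputable through products that vanish. Our companion matrices are invertible.

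\begin{corollary}
Fix $\delta$ and consider the models of Hypothesis \ref{hyp}.
\begin{itemize}
\item[(a)] The existence of a stationary law is undecidable. Every sound, recursively enumerable family of non-stationarity criteria misses a transient model.
\item[(b)] There is no total computable function $B$ of the coefficients such that $\Pi(\|z\|\le B)\ge1/2$ whenever a stationary law $\Pi$ exists.
\end{itemize}
\end{corollary}
\begin{proof}
Part (a) holds because non-halting machines are not recursively enumerable. For (b), let $\tau$ be the return time to $D=[-1,1]^p$, and put $I_n=\int_D\mathbb E_z[\tau\wedge n]\,dz$, a computable real. From $B$ and the $p$-step density we can compute $c>0$ such that $\Pi\ge c\,\mathrm{Leb}$ on $D$ whenever $\Pi$ exists. Kac's formula then gives $I_n\le1/c$ for all $n$.

In case (ii), start uniformly on $D$. The position at the last visit to $D$ has a density, so $\mathbb P_z(\tau=\infty)>0$ on a subset of $D$ of positive measure. Thus $I_n\to\infty$. Searching for $n$ with $I_n>1/c$ would therefore enumerate the non-halting machines.
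\end{proof}

\begin{remark}
The proof uses the logistic distribution only through its exponential tails. Theorem \ref{main} thus also holds for a probit link with floors, and for a threshold rule whose decision is reversed independently with probability $\pi_0$.
\end{remark}

The idea is as follows. After filtering by $b$, the process splits into $s$ interleaved first-order recursions, which we call sites. The largest site controls the regimes of all the others and grows, until another site overtakes it. The times of these changes of leader carry the computation. They increase geometrically, so the effect of the wrong regimes averages out with summable errors. If a leader is not replaced in time, it becomes bound to a partner and the whole system decays.

Computing with arrival times is an idea from spiking networks \cite{Maass}. Geometrically growing reigns recall Shapley's example for fictitious play \cite{Shapley}, and we pass to the stochastic model by fluid limits in the spirit of \cite{Dai}.

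\section{A deterministic model with competing sites}\label{sec:det}

\subsection{Programs}

A \emph{program} is a finite directed graph $\mathcal Q$ whose underlying undirected graph has no cycle of length less than $7$. Each node $q$ has a class $c\in\{0,\dots,5\}$, and edges increase the class by one modulo $6$. Each node also carries rationals $\theta\in I=[1,1.01]$ and $\varrho$, with $|\varrho-1|\le10^{-5}$. It is \emph{idle} if $\varrho=1$, and nodes of class $0$ are idle. Given numbers $t_{n-6},\dots,t_{n-1}$, put
\begin{equation}\label{F}
F_q^n=64\varrho\,t_{n-6}+2^c(1-\varrho)\theta\,t_{n-c}=:\sum_{m=1}^6\alpha_m(q)\,t_{n-m},
\end{equation}
the second term being absent when $c=0$.

A \emph{run} is a sequence $(q_n,t_n)$ with $t_n>0$, in which $q_n$ minimizes $F^n_q$ among the successors of $q_{n-1}$ and $t_n=F^n_{q_n}$. The initial data and the resolution of ties are arbitrary.

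\begin{lemma}\label{program}
From $\mathcal M$ one can compute a program with the following properties.
\begin{itemize}
\item[(a)] If $\mathcal M$ halts, there is no infinite run.
\item[(b)] Otherwise there is an infinite path $(q_n)_{n\ge-5}$, whose first six nodes are idle and have one successor each, such that the following holds for all large $H$. Put $t_m=2^mH$ for $m\in\{-6,0\}$ and $t_m=1.005\cdot2^mH$ for $-6<m<0$. If $n\ge1$ and $|t_m-F^m_{q_m}|\le t_{m-1}^{4/5}$ for $1\le m<n$, then
\[
1.9\le F^n_{q_n}/t_{n-1}\le2.05,\qquad F^n_q\ge F^n_{q_n}+t_{n-1}^{9/10}
\]
for every successor $q\ne q_n$ of $q_{n-1}$.
\end{itemize}
\end{lemma}
The proof is given in Appendix \ref{appA}. We fix this program from now on.

\subsection{Sites and rates}

We use two classical facts. The equation $x^3+y^3=z^3$ has no solution in positive integers (Euler). Moreover, if $P\in\mathbb Z[x]$ and $P(0)=0$, every set of integers of positive upper density contains two elements whose difference is $P(m)$ for some $m\ge1$ \cite[Chapter 3]{Fur}. By K\"onig's lemma, there is thus an absolute constant $m_0$ such that every infinite increasing integer sequence with gaps at most $6$ has two terms whose difference lies in
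\[
\Sigma=\{\pm13m^3:1\le m\le m_0\}.
\]

Enlarge $\mathcal Q$ to $\mathcal Q^+$ by adding, for each node $q$, a new node $q^\dagger$ with the single edge $q^\dagger\to q$. We call $q^\dagger$ a \emph{decoy}. Number the nodes of $\mathcal Q^+$ from $0$ to $J-1$. Choose coprime $n_1>50m_0^3$ and $n_2>7^J$, and put $s=n_1n_2$.

The \emph{sites} are the elements of $\mathbb Z_s$. We identify this group with $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ through $1\mapsto(-1,-1)$ and call the first coordinate the \emph{grade}. The node numbered $j$ receives the code $d(q)=(1,7^j)$. A sum of at most six codes determines the multiset of nodes. Since there are no short cycles, a directed path with at most six nodes is determined by its set of nodes.

Given $\Lambda\ge4s$, we attach a rate $v_d$ to each offset $d\in\mathbb Z_s$.
\begin{itemize}
\item The zero offset has rate $1$.
\item A \emph{path offset} is $d(q_1)+\dots+d(q_g)$, where $q_1\to\dots\to q_g$ in $\mathcal Q^+$ and $1\le g\le6$. Its rate is $60/59$ if $q_1$ is a decoy. Otherwise it is
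\[
v_g(q_g),\qquad\text{where}\quad v_g(q)=\frac{\alpha_g(q)+\dots+\alpha_6(q)}{\alpha_1(q)+\dots+\alpha_6(q)-1}.
\]
By (\ref{F}), $1<v_g(q)\le 64.001/62.999<60/59$.
\item A \emph{partner offset} is one whose grade is in $\Sigma$. Its rate is $21/11$.
\item All other offsets, including $1$, are \emph{default offsets}. Their rate is $-\Lambda$.
\end{itemize}
We say that $i$ is a \emph{follower} of $j$ if $i-j$ is a path offset, and a \emph{partner} of $j$ if $i-j$ is a partner offset. In both cases $j$ \emph{raises} $i$.

\begin{lemma}\label{graph}
\begin{itemize}
\item[(a)] Two sites raise each other if and only if they are partners.
\item[(b)] If $j$ and $l$ are partners, no site is raised by both, and no site raised by $j$ raises $l$.
\item[(c)] Every non-empty set $A$ of sites contains two partners, or a site that raises no member of $A$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is clear. If $g,g'\in\{1,\dots,6\}\cup\Sigma$, then $g\pm g'\notin\Sigma$, by reduction modulo $13$ or by Euler's theorem. The choice of $n_1$ preserves this modulo $n_1$, which gives (b). If (c) failed, we could pass indefinitely from a site of $A$ to a follower in $A$. The grades, lifted to $\mathbb Z$, would increase by at most $6$ at each step, so two of these sites would be partners.
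\end{proof}

\begin{lemma}\label{arrival}
Let $q_{n-5}\to\dots\to q_{n-1}$ in $\mathcal Q$ and $K_{m+1}=K_m+d(q_m)$. The sites raised by all of $K_{n-5},\dots,K_n$ are the sites $i=K_n+d(q)$, where $q$ is a successor of $q_{n-1}$. Suppose that such a site starts from height $0$ at time $t_{n-6}$. Let it move at rate $v_{i-K_m}$ on $[t_{m-1},t_m]$ for $m<n$, and at rate $v_{i-K_n}$ afterwards. Its height at time $t\ge t_{n-1}$ is then
\[
t-(v_1(q)-1)(F_q^n-t).
\]
\end{lemma}
\begin{proof}
The six offsets have consecutive grades, which must be $1,\dots,6$. So $i=K_n+d(q)$, and both $\{q_{n-1},q\}$ and $\{q_{n-2},q_{n-1},q\}$ are node sets of directed paths. This forces $q_{n-1}\to q$. The converse is clear. With $v_7=0$, the height is $v_1t-\sum_{g=1}^6(v_g-v_{g+1})t_{n-g}$, and $v_g-v_{g+1}=(v_1-1)\alpha_g(q)$.
\end{proof}

\subsection{Fluid paths}

A \emph{fluid path} on $[1,T]$ or $[1,\infty)$ is a continuous function $\zeta$ with values in $[0,\infty)^s$ and with the following properties.
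\begin{itemize}
\item[(F1)] $\max_i\zeta_i(t)=t$. We write $A(t)$ for the set of maximizers.
\item[(F2)] There are nondecreasing functions $\Theta_j\ge0$ with $\sum_j\Theta_j(t)=t-1$. Each $\Theta_j$ is constant on intervals where $j\notin A(t)$, and $\zeta_i-\sum_jv_{i-j}\Theta_j$ is constant on intervals where $\zeta_i>0$.
\item[(F3)] If $A(\cdot)=\{K\}$ on $(t,t')$, then $\zeta_i(t')=(\zeta_i(t)+v_{i-K}(t'-t))^+$ for all $i$.
\end{itemize}

\begin{prop}\label{fluid}
If $\mathcal M$ halts, there is $T<\infty$ such that no fluid path exists on $[1,T]$.
\end{prop}
Appendix \ref{appB} proves this by showing that every infinite fluid path eventually performs a run of the program.

\section{NHMS-AR model realizing the competition}\label{sec:ar}

\subsection{Model}

Let $N$ be a common denominator of the positive rates and let $L>N$ be a large integer. To each offset $d\in\{1,\dots,s\}$, where $s$ stands for the zero offset, we attach an integer linear form $\phi_d(\sigma)=\sum_{m=0}^{2L-1}\phi_{d,m}\sigma_m$ on $\{\pm1\}^{2L}$. We put $f_d=\sgn\phi_d$.

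For the zero offset, $\phi_s=\sigma_0$. For a default offset, $\phi_d=-3\sigma_0+2\sigma_1-2\sigma_2$, so that
\begin{equation}\label{maj}
f_d=\tfrac12(-\sigma_0+\sigma_1-\sigma_2-\sigma_0\sigma_1\sigma_2).
\end{equation}
For the remaining offsets, let $n=N(v_d-1)<L$ and $e_m=(-1)^{m+1}$. Put $w_m=2$ for $m\in\{2,4,\dots,2n\}$ and $w_m=3$ otherwise, and define
\[
\phi_d=\Big(\sum_{m\ge1}w_m-5\Big)\sigma_0+\sum_{m\ge1}w_me_m\sigma_m .
\]
When $\sigma_0=-1$, this equals $5-2\sum_{m\ge1:\,\sigma_m\ne e_m}w_m$. So $f_d=\sigma_0$, except at $e$, at the $n$ patterns obtained by flipping one of $e_2,\dots,e_{2n}$, and at the opposites of these patterns. In all cases $|\phi_d|\ge1$ and $\sum_m|\phi_{d,m}|\le12L$.

Let the $\sigma_m$ be iid with mean $\delta$. The patterns $\pm e$ are equally likely, and each of the other $n$ pairs adds $\kappa=2\delta(\pi_0(1-\pi_0))^{L-1}$ to the mean of $f_d$. Hence, for every offset,
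\begin{equation}\label{mean}
\mathbb Ef_d=\delta+\kappa N(v_d-1),\qquad\text{provided that}\quad\Lambda=\frac{3\delta+\delta^3}{2\kappa N}-1 .
\end{equation}
We take this value of $\Lambda$ and put $\mu=\delta^2-\delta\kappa N$. We choose $L$ so large that $\Lambda\ge4s$, $\mu\ge\delta^2/2$, and Lemma \ref{drifts} below holds. Next we set
\[
a_1=e^{\eta(1-\mu)},\qquad a_2=-e^{-\eta(1+\mu)},\qquad\gamma=\eta\delta\kappa N,
\]
where $0<\eta\le1/(400L^2)$ is such that $a_1$ and $a_2$ are rational. It suffices to take the denominator of $\mu$ times the logarithm of a rational close to $1$.

Let $\Omega$ be a large integer, to be fixed in Lemma \ref{pair}, and put $w=\gamma^{-1}\log\Omega$. Give a default offset $d$ the weight $\omega_d=\Omega^{-2d}$, a partner offset the weight $\Omega^{-2s}$, and every other offset the weight $\Omega^{-2s-1}$. Define
\[
h(z)=-\frac1{3\omega_1}\sum_{d=1}^s\omega_d\sum_m\phi_{d,m}z^{d-1+ms}.
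\]
As $\Omega\to\infty$, $h$ tends to $1-\frac23z^s+\frac23z^{2s}$, whose zeros satisfy $|z|^s=\sqrt{3/2}$. So, for large $\Omega$, $h$ has no zero on the disc $|z|^s\le1.1$.

Finally, let $b$ be a Taylor polynomial of $1/h$. If its degree is large, $b$ has no zero on that disc. By Cauchy's estimates, we may also require that the coefficients of $1/b=\sum\tilde h_jz^j$ satisfy
\begin{equation}\label{cauchy}
|\tilde h_j-h_j|\le\frac{\omega_s}{1000s}\,1.1^{-j/s}.
\end{equation}
This defines the model of Theorem \ref{main}. The parameters $L$, $\eta$, $\Omega$ and $\deg b$ are chosen in this order, and each choice is effective.

\subsection{Properties of the Markov chain}\label{sec:prop}

Let $V_k=\sum_jb_jY_{k-j}$, and let $U_k=1$ if $X_k=1$ and $U_k=-1$ otherwise. Then
\begin{equation}\label{rec}
V_k=a_{X_k}V_{k-s}+\epsilon_k,\qquad Y_k=\sum_{j\ge0}\tilde h_jV_{k-j},\qquad U_k=\nu_k\sgn(\chi_k-Y_{k-1}).
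\end{equation}
Here the $\nu_k$ are iid signs with mean $\delta$, the $\chi_k$ are iid standard logistic, and the sequences $\epsilon,\nu,\chi$ are independent. The last formula is a representation of the switching rule.

Round $u$ consists of the times $(u-1)s<k\le us$, and time $k$ updates the site $k\bmod s$. Let $V_i(u)$ be the value of site $i$ at the end of round $u$. Its \emph{height} is $\xi_i(u)=\gamma^{-1}\log^+|V_i(u)|$, and the largest height is the \emph{top}. Let $S_i(u)$ be the sum of $\gamma^{-1}\log|a_{X_k}|=(U_k-\mu)/(\delta\kappa N)$ over the updates of $i$ in rounds $1$ to $u$.

We work at a large scale $H$, with one of two initializations.
\begin{itemize}
\item[(I1)] $Z_0$ is arbitrary with $\log\|Z_0\|=\gamma H$, and $Y_k=0$ for $k\le-p$. We discard the first $u_0=\lceil T_0H\rceil$ rounds. The constant $T_0$ is such that the $V_m$ with $m\le0$ then contribute at most $1$ to the series in (\ref{rec}), and to its analogue with coefficients $\tilde h_j-h_j$.
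\item[(I2)] $(V_k)_{k\le0}$ is $s$-periodic with top $H$, $Z_0$ is given by (\ref{rec}), and $u_0=0$.
\end{itemize}
The event
\[
\mathcal G=\{|\epsilon_k|+|\chi_k|\le H+k\text{ for all }k\ge1\}
\]
has probability $1-O(e^{-H/2})$. On $\mathcal G$, the top at round $u$ is $O(H+u)$. Fix a small $\varepsilon>0$, and call a round $u\ge u_0$ \emph{high} if the top is at least $\varepsilon(H+u)$.

On $\mathcal G$, the noise is exponentially negligible for a site whose height is at least a fixed fraction of $H+u$. Such a site has sign $\sigma_k:=\sgn V_k=U_k\sigma_{k-s}$, and its height follows $S_i$ up to an exponentially small total error. Any height changes by $O(u'-u+\log(H+u'))$ between rounds $u$ and $u'$. Except in Lemma \ref{reign}, we condition on $(\epsilon,\chi)\in\mathcal G$, so that only $\nu$ is random.

Each $U_k$ takes either value with conditional probability at least $\pi_0$. We can therefore prescribe a bounded number of regimes with probability bounded below. We call this \emph{forcing}.

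\begin{lemma}\label{listen}
Let $H$ be large and let $k$ belong to a high round. If $\omega_d|V_{k-d}|\ge100sL\,\omega_{d'}|V_{k-d'}|$ for all $d'\ne d$ in $\{1,\dots,s\}$, then, on $\mathcal G$,
\[
U_k=\nu_kf_d(\sigma_{k-d},\sigma_{k-d-s},\dots).
\]
\end{lemma}
\begin{proof}
Let $M=\max_{d'}|V_{k-d'}|$. We have $|V_{m-s}|\le e^{2\eta}(|V_m|+|\epsilon_m|)$ and $e^{2\eta}\le1.05$. By (\ref{cauchy}),
\[
3\omega_1(\chi_k-Y_{k-1})=\sum_{d'}\omega_{d'}\sum_m\phi_{d',m}V_{k-d'-ms}+E,\qquad|E|\le\tfrac14\omega_sM\le\tfrac14\omega_d|V_{k-d}|.
\]
Divide by $\omega_d|V_{k-d}|$. The term $d'=d$ differs from $\phi_d(\sigma_{k-d},\dots)$ by at most $12L(e^{4\eta L}-1)+o(1)\le1/4$. The other terms total at most $1/4$. Since $|\phi_d|\ge1$, the sign is $f_d$.
\end{proof}

In this situation we say that site $k$ \emph{listens to} site $k-d$. There is a constant $R$ such that sites lying more than $R$ below the top never affect the condition of Lemma \ref{listen}. In particular, if $K$ leads by more than $R$, all sites listen to $K$ during the next round.

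A process \emph{has drift} $v$ in a listening pattern if, over each stretch of rounds in that pattern, its increment is $v$ times the length, plus a martingale increment with bounded differences, plus $O(1)$.

\begin{lemma}\label{drifts}
For $L$ large, the following holds with computable constants independent of $\Omega$.
\begin{itemize}
\item[(a)] If $K$ listens to itself and $i$ listens to $K$, then $S_i$ has drift $v_{i-K}$. This includes $i=K$.
\item[(b)] If two partners $K,K'$ listen to each other, $S_K$ and $S_{K'}$ have the same negative drift. If moreover $i$ listens to one of them through a default offset, $S_i$ has a strictly smaller drift.
\end{itemize}
\end{lemma}
\begin{proof}
The last $2L$ signs of $K$, or of $K$ and $K'$, form a finite Markov chain. It is primitive, by forcing. Solving its Poisson equation reduces the claims to computing stationary means.

In (a), the new sign of $K$ is $\nu_k\sigma_{k-s}^2=\nu_k$. The signs of $K$ are thus iid with mean $\delta$. By (\ref{mean}), the drift of $S_i$ is $(\delta\,\mathbb Ef_{i-K}-\mu)/(\delta\kappa N)=v_{i-K}$.

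In (b), list the alternating updates of $K$ and $K'$ in a single sequence. It satisfies
\[
\sigma_n=\nu_n\sigma_{n-2}f(\sigma_{n-1},\sigma_{n-3},\dots),
\]
with the same $f$ for both sites. Their drifts are therefore equal. Outside an event of probability $\varepsilon_L=2L(1-\pi_0)^{2L}$, the value of $f$ is $\sigma_{n-1}$. Hence
\[
\mathbb E\sigma_n=\delta\,\mathbb E\sigma_{n-1}\sigma_{n-2}+O(\varepsilon_L),\qquad\mathbb E\sigma_n\sigma_{n-1}=\delta\,\mathbb E\sigma_{n-2}+O(\varepsilon_L),
\]
and stationarity gives $\mathbb E\sigma_n=O(\varepsilon_L)$. Also $\sigma_n\sigma_{n-2}\sigma_{n-4}=\nu_n\nu_{n-1}\nu_{n-2}$ with probability at least $1-3\varepsilon_L$. The mean of $U$ is thus $O(\varepsilon_L)$ for the partners. By (\ref{maj}), it is $-\delta^4/2+O(\varepsilon_L)$ for $i$. These constants depend only on $\delta$, while $\varepsilon_L\to0$ and $\mu\ge\delta^2/2$.
\end{proof}

The next four lemmas are proved in Appendix \ref{appC}. Their constants may depend on the model and on $\varepsilon$, but not on $H$ or on the initial state.

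\begin{lemma}[Reigns]\label{reign}
With probability $1-O(1/H)$, the following holds for all $K$ and all $u<u'\le(H+u)/\varepsilon$. If the rounds $u,\dots,u'-1$ are high and $K$ leads by more than $R$ in each of them, then, for all $i$,
\[
\big|\xi_i(u')-(\xi_i(u)+v_{i-K}(u'-u))^+\big|\le(H+u)^{2/3}.
\]
\end{lemma}

\begin{lemma}[Changes of leader]\label{handover}
Consider a high stopping round with top $t$. Suppose that $K$ and one of its followers $K'$ are within $2t^{0.7}$ of the top, and that all other sites are at least $t^{0.85}$ below it. With conditional probability $1-O(t^{-1/20})$, $K'$ leads by $t^{0.7}$ within $t^{3/4}$ rounds.
\end{lemma}

Under (I1), let $\tau_1$ be the first round from $u_0$ on at which the top is at most $H/4$. Say that a pair of partners is \emph{$x$-isolated} if their heights differ by at most $w$ and both exceed all the other heights by $x$. Let $\tau_2$ be the first round from $u_0$ on with a $\sqrt H$-isolated pair.

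\begin{lemma}[Partners]\label{pair}
For all $\Omega$ above a computable bound, there are $c,C>0$ with the following property. Suppose that a pair is $x$-isolated at a stopping round $u_1\in[u_0,\tau_1)$, where $u_1=O(H)$ and $C\le x\le\sqrt H$. With conditional probability at least $1-Ce^{-cx}-o(1)$,
\[
\tau_1\le C(H+u_1)\qquad\text{and}\qquad\tau_1\wedge\tau_2\le u_1+C\sqrt H .
\]
\end{lemma}

\begin{lemma}[Ties]\label{ties}
For fixed $T_1$, the expected number of rounds in $[u_0,u_0+T_1H]$ that precede $\tau_1\wedge\tau_2$ and in which no site leads by more than $R$ is $o(H)$.
\end{lemma}

\subsection{Recurrence and transience}

\begin{proof}[Proof of Theorem \ref{main} (i)]
Use (I1). On $\mathcal G$, the top at round $u_0$ is at most $C_0H$ for some constant $C_0$. Take $T$ from Proposition \ref{fluid} and put $T_1=C_0T$. We claim that
\begin{equation}\label{claim}
\mathbb P(\tau_1\wedge\tau_2>u_0+T_1H)\longrightarrow0\quad\text{uniformly in $Z_0$ as }H\to\infty.
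\end{equation}
Otherwise this event has probability bounded below along a sequence of initial states. Condition on it, and divide by $H$ the number of rounds since $u_0$, the heights, and the number of rounds in which each site leads by more than $R$. These processes are tight, with Lipschitz limits.

By Lemma \ref{ties}, the rounds with no such leader number $o(H)$ in probability. The same is then true of the number of stretches between them. Lemma \ref{drifts}(a) applies on every stretch, and the martingale terms are $o(H)$. In any limit, the top therefore increases at rate $1$ from some $h_0\in[1/4,C_0]$, and the relations in (F2) hold. Lemma \ref{reign} gives (F3). After a shift of time and a scaling by $h_0$, we obtain a fluid path on $[1,T]$. This contradiction proves (\ref{claim}).

By (\ref{claim}) and Lemma \ref{pair} with $x=\sqrt H$, there is $T_2$ such that $\tau_1\le T_2H$ with probability tending to one. At round $\tau_1$, (\ref{rec}) and the bound on past values used in Lemma \ref{listen} give $\|Z\|\le Ce^{\gamma H/4}$.

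Let $W=\log^+\|\cdot\|$ and $\tau=s(\tau_1\wedge\lceil T_2H\rceil)$. Since $\|Z_k\|\le C^k(\|Z_0\|+\max_{m\le k}|\epsilon_m|)$, the ratio $W(Z_\tau)/W(Z_0)$ is bounded in $L^2$. Hence, for $z$ outside a compact set $D$,
\[
\mathbb E_zW(Z_\tau)\le\tfrac12W(z),\qquad\tau\le CW(z).
\]
Iterating, the mean hitting time of $D$ from $z$ is at most $2CW(z)$. The mean return time to the small set $D$ is thus finite everywhere and bounded on $D$. This implies positive Harris recurrence \cite[Chapters 9--11]{MT}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (ii)]
Take $(q_n)$ and $t_{-6},\dots,t_0$ from Lemma \ref{program}(b), and put $K_{n+1}=K_n+d(q_n)$. We construct stopping rounds $u_n$, with height vectors $\xi^n=\xi(u_n)$, at which $K_{n+1}$ has height $t_n$ and leads by at least $t_{n-1}^{0.7}$. They will satisfy
\begin{equation}\label{ind}
\xi^n_i=\big(\xi_i^{n-1}+v_{i-K_n}(t_n-t_{n-1})\big)^++O(t_n^{3/4}),\qquad t_n=F^n_{q_n}+O(t_n^{3/4}),
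\end{equation}
with constants independent of $n$.

To start, put $\xi^{-6}=0$ and define $\xi^{-5},\dots,\xi^0$ by the first relation without error. By Lemma \ref{arrival}, $\xi^0_{K_1}=t_0=H$. All other heights are lower by a fixed fraction of $H$. Indeed, the partners of $K_0$ have risen for one step only. The site $K_0$ has had smaller rates than $K_1$, and every remaining site has risen for at most five steps at rates at most $60/59$. Use (I2) with the heights $\xi^0$.

Suppose that the construction has reached $u_{n-1}$. For large $H$, Lemma \ref{program}(b) applies, and all previous ratios $t_m/t_{m-1}$ lie in $[1.8,2.1]$. Since $\Lambda\ge4s$, (\ref{ind}) shows that $\xi_i^m=O(t_m^{3/4})$ whenever $i-K_m$ is a default offset. Errors made before such a step are erased.

While $K_n$ leads, Lemma \ref{reign} applies. Denote the current top by $t$, and suppose that $t\le2.06\,t_{n-1}$. Up to $O(t^{3/4})$, the sites raised by $K_n$ behave as follows.
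\begin{itemize}
\item A partner of $K_n$ has a default offset from $K_{n-1}$. It lies $\frac{10}{11}(2.1t_{n-1}-t)$ below the top.
\item A follower not raised by all of $K_{n-5},\dots,K_n$ has height at most $\frac{60}{59}(t-t_{n-5})$. It lies at least $(60-2.1^5)t_{n-5}/59$ below the top.
\item The remaining sites are the $K_n+d(q)$ of Lemma \ref{arrival}. They lie $(v_1(q)-1)(F_q^n-t)$ below the top.
\end{itemize}
The sites not raised by $K_n$ fall away from the top, and their initial lag exceeds the error in Lemma \ref{reign}.

So $K_n$ keeps its lead until $K_{n+1}$ comes within $t^{0.7}$ of it. This happens when $t=F^n_{q_n}+O(t^{3/4})$. By Lemma \ref{program}(b), all other sites are then at least $ct^{9/10}$ below the top. Apply Lemma \ref{handover}, and let $u_n$ be the round at which $K_{n+1}$ has gained its lead. The change of leader moves all heights by $O(t^{3/4})$, so (\ref{ind}) holds. Moreover $u_n-u_{n-1}=t_n-t_{n-1}+O(t_n^{3/4})$, so all the rounds involved are high.

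The total probability of failure is $O(1/H)+O(\sum_n(1.8^nH)^{-1/20})$, which is less than $1$ for large $H$. Since $|V_k|\le C\|Z_k\|$, the function $g(z)=\mathbb P_z(\|Z_k\|\to\infty)$ is positive at some point. As $g(z)=\mathbb E_zg(Z_p)$ and the $p$-step density is continuous and positive, $g$ is bounded below on compact sets. By L\'evy's zero-one law, $g(Z_k)\to0$ almost surely on the event that $\|Z_k\|\not\to\infty$. On that event the chain visits some compact set infinitely often. The event is therefore null.
\end{proof}

\section{Conclusions}

Floors on the transition probabilities make the likelihood of an NHMS-AR model tractable, but they do not make its stationarity decidable, however close to $1/2$ they are. Any algorithmic treatment of the general model has to settle for partial criteria, such as the drift condition of \cite{AP}.

The order $p$ of our models grows with the machine, and their coefficients satisfy exact algebraic relations. The theorem therefore leaves open the case of a fixed order, such as the order two used for the lynx data in \cite{AP}. It also leaves open whether stationarity can be decided for almost all coefficients.

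\appendix

\section{Programs: proof of Lemma \ref{program}}\label{appA}

\subsection{A machine with five stacks}

We first build a stack machine that stops from \emph{every} configuration when $\mathcal M$ halts. The use of recursion for this purpose is due to Hooper \cite{Hooper}, and undoing the recursive computations follows Kari and Ollinger \cite{KO}.

Two stacks $\mathsf A,\mathsf B$ contain tokens $\bullet$ and separators $\#$. Two more hold the counters of $\mathcal M$ in unary, above a separator. The fifth is a log. The procedure $\mathrm{Run}(\mathsf A,\mathsf B)$ is as follows.
\begin{enumerate}
\item Push $\#$ on $\mathsf B$ and on both counters. Save the state of $\mathcal M$ in the log and reset it.
\item While the top of $\mathsf A$ is a token: pop it; call $\mathrm{Run}(\mathsf B,\mathsf A)$; perform and log one step of $\mathcal M$, stopping the whole machine if this is the halting step; push a token on $\mathsf B$.
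\item While the top of $\mathsf B$ is a token: pop it; undo the last logged step; call $\mathrm{Run}(\mathsf B,\mathsf A)$; push a token on $\mathsf A$.
\item Pop the three separators, restore the saved state and return.
\end{enumerate}
The return addresses are ``loop 2'', ``loop 3'' and ``main'', and they are kept in the log. The finite control records which token stack is the first argument, and it exchanges the two on returning to a loop. On returning to ``main'', the machine pushes a token on the first argument and calls Run again with this address. An unexpected symbol stops the machine.

The \emph{budget} of a call is the number of consecutive tokens on top of its first argument, possibly infinite. By induction, a call with finite budget $n$ returns with all stacks restored, provided that $\mathcal M$ does not halt within $n$ steps. Its own calls have budgets $0,\dots,n-1,n-1,\dots,0$. It takes at least $2^n$ steps and uses $O(n^2+1)$ cells.

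If $\mathcal M$ does not halt, start with empty stacks, push $\#$ on $\mathsf A$ and enter the main loop. This computation is infinite, it never pops an empty stack, and its stack heights at step $m$ are $o(m)$.

Now let $\mathcal M$ halt at step $n_0$. Every call with budget at least $n_0$ stops the machine. Suppose that some configuration, with finite or infinite stacks, has an infinite computation. All calls made during it then have budgets below $n_0$ and return.

The instance of Run that is active initially must return, since the budgets of its calls increase in loop 2 and decrease in loop 3. The same holds for its successive parents. If an instance returns with $m$ tokens on top of its first argument, its parent resumes with those $m$ tokens on its second argument and one token in hand. The parent then makes a call with budget at least $m-1$ if $m\ge1$, and it returns with at least $m+1$ tokens on its first argument. After finitely many returns, either a budget reaches $n_0$ or the address ``main'' is met. In the latter case the budgets also increase to $n_0$. This is a contradiction.

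\subsection{Encoding of the stacks}

Index a run so that $q_n$ has class $c\equiv n\pmod6$, and put $x_n=2^{-n}t_n$. By (\ref{F}), $x_n$ is constant along class $0$. For $c\ne0$, the \emph{register} $y=x_n/x_{n-c}$ is updated by
\[
y\mapsto\theta+\varrho(y-\theta).
\]
A program thus acts on five registers by homotheties.

Let $k_0=10^5$. For an integer $\lambda\ge2$, a homothety of ratio $1/\lambda$ is the product of the homotheties with the same centre and ratios $k/(k+1)$, $k_0\le k<\lambda k_0$. Its inverse is obtained similarly. To compare $y$ with $\theta$, give a node two successors, one idle and one with centre $\theta$ and ratio $k_0/(k_0+1)$. The second is chosen if $y>\theta$ and the first if $y<\theta$. The second is followed by the inverse homothety.

We encode stacks by affine maps, as in \cite{Moore}. Choose disjoint closed rational intervals $I_a\subset I$ of length $|I|/\lambda$, one for each symbol $a$. Let $\psi_a$ be the homothety of ratio $1/\lambda$ mapping $I$ onto $I_a$. To push $a$, check that $y\in I$ and apply $\psi_a$. To pop, find $a$ with $y\in I_a$ and apply $\psi_a^{-1}$. A failed check, or a stop of the stack machine, leads to a node without successor.

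We insert idle nodes to reach the required classes. Inserting six more on every edge other than the two edges of a comparison removes all short cycles. A few idle nodes precede the initial instruction.

In any run, a pop that matches an earlier push reads the same symbol, however ties are resolved. The unmatched pops define initial stack contents. An infinite run thus yields an infinite computation of the stack machine, which proves (a).

For (b), start all registers at $1.005$ and follow the infinite computation described above. The registers stay in $I$. Let $\ell_n=o(n)$ be the height of a given stack at step $n$. In the exact run, its register is at distance at least $c\lambda^{-\ell_n}$ from any threshold with which it is compared.

Now allow the errors in (b) and argue by induction on $n$. Step $m$ perturbs each register by $O((1.8^mH)^{-1/5})$. Between steps $m$ and $n$, this perturbation is multiplied by $O(\lambda^{\ell_m-\ell_n})$. The total error is therefore
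\[
O\Big(\lambda^{-\ell_n}H^{-1/5}\sum_m\lambda^{\ell_m}1.8^{-m/5}\Big)=O(\lambda^{-\ell_n}H^{-1/5}).
\]
For large $H$, every comparison has the correct outcome, and the two values of $F^n$ differ by at least $c'\lambda^{-\ell_n}t_{n-1}\ge t_{n-1}^{9/10}$. Finally, $F^n_{q_n}/t_{n-1}$ is twice a ratio of two numbers close to $I$, so it lies in $[1.9,2.05]$.\qed

\section{Fluid paths: proof of Proposition \ref{fluid}}\label{appB}

Fluid paths are $\Lambda$-Lipschitz, and (F1)--(F3) are preserved by locally uniform limits. By compactness, it suffices to exclude a fluid path on $[1,\infty)$. Suppose that one exists. Call $t-\zeta_i(t)$ the \emph{depth} of $i$. A \emph{reign} of $K$ is a maximal open interval on which $A(t)=\{K\}$.

\subsection{Reigns have full measure}

At almost every $t$, the vector $x=\dot\Theta(t)$ is a probability on $A=A(t)$, and
\begin{equation}\label{eq}
\sum_jg_{ij}x_j=0\quad(i\in A),\qquad g_{ij}=v_{i-j}-1 .
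\end{equation}
Here $g_{ii}=0$. For $i\ne j$, we have $0<g_{ij}<1$ if $j$ raises $i$, and $g_{ij}=-\Lambda-1$ otherwise.

Suppose that $|A|\ge2$. Then (\ref{eq}) excludes a point mass. Let $x_j\ge x_l>0$ be the two largest masses. Since $\Lambda>s$, the equations for $i\ne j$ show that $j$ raises every other member of $A$. The equation for $j$ shows that $l$ raises $j$, so they are partners. It also shows that some other member of $A$ does not raise $j$, and this member is a follower of $j$.

Let $m$ be a follower of $j$ in $A$ of lowest grade relative to $j$. By Lemma \ref{graph}(b), $j$ is the only member of $A$ that raises $l$ or $m$. Hence
\[
g_{lj}x_j=(\Lambda+1)(1-x_j-x_l)\le(\Lambda+1)(1-x_j-x_m)=g_{mj}x_j .
\]
This contradicts $g_{lj}=10/11$ and $g_{mj}\le1/59$. So almost every $t$ belongs to a reign.

\subsection{Each reign is followed by the reign of a follower}

During a reign $(t,t')$, the partners of the leader rise at rate $21/11$. Thus $\frac{21}{11}(t'-t)\le t'$, that is,
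\begin{equation}\label{timeout}
t'\le2.1\,t .
\end{equation}

We use the following observation. Suppose that no site reigning in an interval raises $l$. Then the depth of $l$ is nondecreasing there. If $l$ reigns somewhere in the interval, its depth is zero up to that time, so almost all earlier times of the interval belong to reigns of $l$. The other depths are then strictly monotone, and the reign of $l$ extends back to the left endpoint.

Let a reign of $K$ end at $t$. The set $A(t)\setminus\{K\}$ is non-empty and consists of sites raised by $K$. Only members of $A(t)$ reign in a small interval $(t,t+\epsilon)$.

Suppose that a partner $l$ of $K$ begins a reign at some $t'\in[t,t+\epsilon)$. Then $K\notin A(t')$, since otherwise $K$ would rise above the top. So $t'>t$, and $K$ does not reign near $t'$. No other member of $A(t)$ raises $l$, by Lemma \ref{graph}(b). The observation extends the reign of $l$ to the left of $t'$, which is absurd.

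Hence only $K$ and its followers reign in $(t,t+\epsilon)$. Among the sites that do, one of lowest relative grade is raised by none of the others. By the observation, it reigns from $t$ on. It is not $K$, because $K$ raises another member of $A(t)$.

We obtain consecutive reigns $(t_{n-1},t_n)$ with leaders $K_n$, each a follower of the previous one.

\subsection{The reigns become long and regular}

Call a reign \emph{long} if $\Lambda(t_n-t_{n-1})\ge t_{n-1}$. At the end of a long reign, all sites with a default offset from the leader have height zero. During a reign that is not long, the previous leader falls at rate $\Lambda$ throughout.

Suppose that no reign is long. From the second reign on, $\sum_i\zeta_i$ decreases at rate at least $\Lambda-2s>0$, so $t_n$ has a finite limit. Consider the sum of the depths of the sites that reign infinitely often. It tends to zero by continuity. But it eventually increases at rate at least $\Lambda-s>0$, which is impossible.

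So some reign is long. Let it end at $t$, and measure grades from its leader. The grades of the next leaders increase by between $1$ and $6$ at each step. The first leader of grade above $6$ has grade at most $12$, so it has height zero at $t$. It then rises at rate at most $60/59$ and cannot reach the top before time $60t$.

At most six reigns come in between, and $2.1^5<60$. By (\ref{timeout}) there are exactly six, with grades $1,\dots,6$. The ratio of the endpoints of the first one is at least $60/2.1^5>1.4$, so it is long. By induction, all later reigns are long, and
\[
K_{n+1}=K_n+d(q_n)\qquad\text{with }q_n\in\mathcal Q^+ .
\]

\subsection{The leaders perform a run}

Take $n$ large. The site $K_{n+1}$ has height zero at $t_{n-6}$, since its offset from $K_{n-6}$ has grade $7$. It is raised by each of $K_{n-5},\dots,K_n$. Otherwise its height at $t_n$ would be at most $\frac{60}{59}(t_n-t_{n-5})$, which is less than $t_n$ by (\ref{timeout}).

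Thus any block of at most six consecutive $q_m$ is the node set of a directed path. Blocks of lengths two and three show that the sequence $(q_m)$ either follows all its edges forwards or follows all of them backwards. In both cases it eventually contains no decoy.

In the backward case, $q_{n-1}^\dagger\to q_{n-1}\to\dots\to q_{n-5}$ is a path. The site $K_n+d(q_{n-1}^\dagger)$ then rises at rate $60/59$ throughout $[t_{n-6},t_n]$. This is faster than $K_{n+1}$, so it lies above the top at $t_n$, which is impossible.

In the forward case, Lemma \ref{arrival} gives $F^n_q\ge t_n$ for every successor $q$ of $q_{n-1}$, with equality for $q=q_n$. This is an infinite run, contrary to Lemma \ref{program}(a).\qed

\section{Estimates on the heights: proofs of Lemmas \ref{reign}--\ref{ties}}\label{appC}

Several listening rules below are valid only up to a stopping time. We then prolong the process by the same rule, with the same $\nu_k$, and estimate the prolonged process. The two processes agree until that stopping time.

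\subsection{Proof of Lemma \ref{reign}}

Fix $u$ and $K$, put $n=H+u$, and let all sites listen to $K$ after round $u$. The regimes are then functions of the past and of $\nu$, so they are independent of the future $\epsilon_k$. By Lemma \ref{drifts}(a) and Azuma's inequality, outside an event of probability $O(n^{-3})$,
\[
|S_i(u')-S_i(u)-v_{i-K}(u'-u)|\le n^{0.6}\qquad(u<u'\le n/\varepsilon).
\]
Given the regimes, $V_i(u')$ is Gaussian. Its mean $m$ and variance $\varsigma^2$ satisfy
\[
|m|=e^{\gamma(S_i(u')-S_i(u))}|V_i(u)|,\qquad\varsigma^2=\sum_{u<u''\le u'}e^{2\gamma(S_i(u')-S_i(u''))}\ge1 .
\]
The ratio $|V_i(u')|/\max(|m|,\varsigma)$ lies in $[n^{-4},n]$ except with probability $O(n^{-4})$. Taking logarithms gives $\xi_i(u')=(\xi_i(u)+v_{i-K}(u'-u))^++O(n^{0.6})$. A union bound over $i$, $K$, $u'$ and $u$ concludes the proof.\qed

\subsection{Proof of Lemma \ref{handover}}

For $t^{3/4}$ rounds the other sites stay far below $K$ and $K'$. The gap $D=\xi_{K'}-\xi_K$ has drift $v_{K'-K}-1>0$ below $-R$, and drift $1+\Lambda$ above $R$.

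From any point of $[-R,R]$, force $D$ up to a large constant. By Azuma's inequality, it then never returns to $[-R,R]$, with probability at least $1/2$. The expected number of rounds spent in this interval is therefore bounded. So is the expected number of stretches outside it.

Let $\tau$ be the number of rounds until $D\ge t^{0.7}$, truncated at $\lceil t^{3/4}\rceil$. Optional stopping gives $c\,\mathbb E\tau-C\le3t^{0.7}+C$. Markov's inequality completes the proof.\qed

\subsection{Proof of Lemma \ref{pair}}

Let $K,K'$ be the partners and $D=\xi_K-\xi_{K'}$. Suppose that both stay more than $R$ above the other sites. The choice of the weights gives a constant $C_1$, independent of $\Omega$, with two properties.
\begin{itemize}
\item If $|D|\le w-C_1$, the partners listen to each other. By Lemma \ref{graph}(b), every other site has a default offset from at least one of them. The larger of its two weights is a default weight and exceeds the other by a factor at least $\Omega^2$. So it listens to a fixed partner through a default offset, and Lemma \ref{drifts}(b) applies.
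\item If $|D|\ge w+C_1$, both partners listen to the higher one, and $|D|$ has drift $-10/11$.
\end{itemize}
We take $C_1$ larger than the change of $D$ in one round. In the prolonged process, the regimes not specified by these rules are set equal to $\nu_k$.

Cut time into cycles, each starting with $|D|\le w$. The first stage of a cycle lasts until $|D|\le w-C_2$, where $C_2>C_1$ is a constant chosen below. The second stage lasts until $|D|>w-C_1$.

The first stage has mean length bounded independently of $\Omega$. Indeed, a bounded amount of forcing crosses the layer $w-C_2<|D|<w+C_1$, and excursions above this layer have negative drift. By the same reasoning, and by forcing in the second stage, the length of a cycle has a uniformly bounded exponential moment, which may depend on $\Omega$.

In the second stage, $D$ is within a constant $C_3$ of a martingale $M$ with bounded differences, because the two drifts are equal. Take $C_2=C_1+2C_3+1$. Then $|M|\le w-C_2+C_3$ at the start of the stage, and $|M|\ge w-C_2+C_3+1$ at its end. Optional stopping for $M^2$ shows that the mean length of this stage is at least $c(w-C_2)$, with $c$ independent of $\Omega$.

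Let $G$ be any of $S_K$, $S_{K'}$, $S_i-S_K$ and $S_i-S_{K'}$, where $i\ne K,K'$. By Lemma \ref{drifts}(b), its conditional mean increment over a cycle is at most $C-c'w$. Here $C$ and $c'>0$ are computable and independent of $\Omega$. We fix $\Omega$ so that $C-c'w\le-1$. From now on constants may depend on $\Omega$.

The variation of $G$ within a cycle is at most a constant times its length. For small $c>0$, a Chernoff bound for each cycle, summed over the cycles, gives
\begin{equation}\label{chern}
\mathbb P\big(\exists u\ge0:\ G(u_1+u)-G(u_1)\ge y-cu\big)\le Ce^{-cy}.
\end{equation}
The same bound holds from the start of any cycle. With probability $1-o(1)$, during the next $O(H)$ rounds, all cycles thus have length at most $\log^2H$, and no $S_i$ increases by more than $C\log^2H$ over any interval.

On this event, (\ref{rec}) gives, for $i\ne K,K'$,
\[
|V_i(u_1+u)|\le e^{\gamma(S_i(u_1+u)-S_i(u_1))}|V_i(u_1)|+e^{O(\log^2H)} .
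\]
Apply (\ref{chern}) with $y=x/2$. Until $\tau_1$, both partners exceed all other heights by at least $\min(x/3+cu,\sqrt H)$, which is more than $R$. So the listening rules remain valid. Moreover, the top is at most its value at $u_1$ plus $x-cu$.

The last bound gives $\tau_1\le C(H+u_1)$. The previous one shows that the pair is $\sqrt H$-isolated at the end of a cycle within $C\sqrt H$ rounds, unless $\tau_1$ comes first.\qed

\subsection{Proof of Lemma \ref{ties}}

Let $R\le r<r'$ and let $A$ be a set of at least two sites. Call a round \emph{$(A,r,r')$-crowded} if the sites of $A$ are within $r$ of the top and all other sites are more than $r'$ below it. We count such rounds before $\tau_1\wedge\tau_2$, using Lemma \ref{graph}(c).

Suppose that $A$ contains two partners. From a crowded round, a bounded amount of forcing makes them $x$-isolated, for a large constant $x$. By Lemma \ref{pair}, $\tau_1\wedge\tau_2$ then occurs within $C\sqrt H$ rounds with probability at least $1/2$. The expected number of crowded rounds is therefore $O(\sqrt H)$.

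Otherwise some $K\in A$ raises no member of $A$. Cut time into windows of $c(r'-r)$ rounds, with $c$ so small that the sites outside $A$ cannot come within $r$ of the top in a window containing a crowded round. From a crowded round, force $K$ to lead by a large constant depending on $r$. The other members of $A$ then have negative drift relative to $K$. With probability at least $1/2$, they stay more than $r$ below it until the window ends. So each window contains on average at most $C(r)$ crowded rounds, where $C(r)$ does not depend on $r'$.

Given $\epsilon>0$, we can thus choose successively $R=r_0<r_1<\dots<r_s$ such that, for each $m$, the expected number of rounds that are $(A,r_m,r_{m+1})$-crowded for some $A$ is at most $\epsilon H+O(\sqrt H)$. If no site leads by more than $R$, one of the $s$ intervals $(r_m,r_{m+1}]$ contains none of the distances to the top. The round is then crowded for that $m$. The expected number of such rounds is at most $s\epsilon H+O(\sqrt H)$, and $\epsilon$ is arbitrary.\qed

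\begin{thebibliography}{99}
\bibitem{AP} P. Ailliot and F. P\`ene. Consistency of the maximum likelihood estimate for non-homogeneous Markov-switching models. arXiv:1306.2116, 2013.
\bibitem{BK} B. Baeumer and C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.
\bibitem{BBKPT} V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou and J. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. \emph{Theoret. Comput. Sci.} 255, 2001.
\bibitem{BT} V. Blondel and J. Tsitsiklis. Complexity of stability and controllability of elementary hybrid systems. \emph{Automatica} 35, 1999.
\bibitem{BP} P. Bougerol and N. Picard. Strict stationarity of generalized autoregressive processes. \emph{Ann. Probab.} 20, 1992.
\bibitem{Brandt} A. Brandt. The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. \emph{Adv. Appl. Probab.} 18, 1986.
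\bibitem{BGR} M. Braverman, A. Grigo and C. Rojas. Noise vs computational intractability in dynamics. \emph{Proc. ITCS}, 2012.
\bibitem{CP} D. Cline and H. Pu. Stability and the Lyapounov exponent of threshold AR-ARCH models. \emph{Ann. Appl. Probab.} 14, 2004.
\bibitem{Dai} J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.} 5, 1995.
\bibitem{DLW} F. Diebold, J.-H. Lee and G. Weinbach. Regime switching with time-varying transition probabilities. In \emph{Nonstationary Time Series Analysis and Cointegration}, Oxford University Press, 1994.
\bibitem{DMR} R. Douc, \'E. Moulines and T. Ryd\'en. Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. \emph{Ann. Statist.} 32, 2004.
\bibitem{DMW} J. Duffy, S. Mavroeidis and S. Wycherley. Stationarity with occasionally binding constraints. arXiv:2307.06190.
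\bibitem{Fur} H. Furstenberg. \emph{Recurrence in Ergodic Theory and Combinatorial Number Theory}. Princeton University Press, 1981.
\bibitem{Gam} D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. \emph{Math. Oper. Res.} 27, 2002.
\bibitem{GK} D. Gamarnik and D. Katz. Stability of Skorokhod problem is undecidable. arXiv:1007.1694.
\bibitem{Ham} J. Hamilton. A new approach to the economic analysis of nonstationary time series and the business cycle. \emph{Econometrica} 57, 1989.
\bibitem{Hooper} P. Hooper. The undecidability of the Turing machine immortality problem. \emph{J. Symbolic Logic} 31, 1966.
\bibitem{KO} J. Kari and N. Ollinger. Periodicity and immortality in reversible computing. \emph{Proc. MFCS}, 2008.
\bibitem{KS} I. Kheifets and P. Saikkonen. Stationarity and ergodicity of vector STAR models. arXiv:1805.11311.
\bibitem{LL} C. Li and Y. Liu. Asymptotic properties of the maximum likelihood estimator in regime-switching models with time-varying transition probabilities. arXiv:2010.04930.
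\bibitem{Maass} W. Maass. Lower bounds for the computational power of networks of spiking neurons. \emph{Neural Comput.} 8, 1996.
\bibitem{MS} W. Maass and E. Sontag. Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. \emph{Neural Comput.} 11, 1999.
\bibitem{MT} S. Meyn and R. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.
\bibitem{Minsky} M. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Moore} C. Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.} 64, 1990.
\bibitem{PPS} D. Pouzo, Z. Psaradakis and M. Sola. Maximum likelihood estimation in Markov regime-switching models with covariate-dependent transition probabilities. \emph{Econometrica} 90, 2022.
\bibitem{Shapley} L. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}, Princeton University Press, 1964.
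\bibitem{TB} J. Tsitsiklis and V. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard, when not impossible, to compute and to approximate. \emph{Math. Control Signals Systems} 10, 1997.
\end{thebibliography}

\end{document}
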